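# Variance-Reduced Langevin Dynamics Finds Local Minimizers with Logarithmic Dependence on the Hessian Lipschitz Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Becker analyzed stochastic gradient Langevin dynamics with variance reduction (SGLD-VR) on strict saddle finite sums. Both the running time and the success probability in their guarantee deteriorate exponentially with the dimension. We prove that, with a constant stepsize, the iterates settle at a local minimizer with any prescribed probability. The time is logarithmic in the dimension, the final accuracy and the Lipschitz constant of the Hessian. The earlier bounds known to us, for any method, are polynomial in this last constant. When the spectral gap is small our iteration bound is sharp, and a restarted scheme has optimal gradient complexity, up to logarithms, over an explicit range of parameters.

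## I. Introduction

This paper concerns the finite-sum problem

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f(x_0)-\inf f\le\Delta, \tag{1}$$

and the scheme SGLD-VR, which adds Gaussian noise to every variance-reduced gradient step. Huang and Becker [1] assume an $L$-Lipschitz gradient, an $L_2$-Lipschitz Hessian, and no Hessian eigenvalue in $(-q,q)$ at first-order stationary points. Their Theorem 3 states that SGLD-VR reaches a point with $\|\nabla f\|\le\varepsilon$ and $\lambda_{\min}(\nabla^2f)\ge-\varepsilon^2$ in $O(\Delta/\varepsilon^2)+\exp(O(\varepsilon d))$ iterations. The stated probability is of order $(\varepsilon/Lq)^{d-1}/\Gamma(d/2-1)$.

Other algorithms already avoid these exponentials. Their analyses credit each saddle with a decrease of order $q^3/L_2^2$, and so allow $N_0$ saddles, where

$$N_0=\frac{L_2^2\Delta}{q^3},\qquad N=\frac{\Lambda\Delta}{\varepsilon^2},\qquad \Lambda=\min\{L,\sqrt{L_2\varepsilon}\},\qquad \kappa=\frac Lq. \tag{2}$$

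We show that the gap assumed in [1] lets $N$ replace $N_0$. The count $N$ does not depend on $q$ and stays bounded as $L_2\to\infty$. Moreover $N\le(q/\sqrt{L_2\varepsilon})^3N_0$.

### A. Prior art

*Langevin dynamics and optimization.* Global guarantees [2–4] depend on a spectral gap or log-Sobolev constant that can be exponentially small. Hitting-time bounds for local minima [5, 6] are polynomial in the dimension.

*Variance reduction and saddle points.* The snapshot estimator comes from [7] and the recursive estimator from [8, 9]. Second-order guarantees appear in [9–12]. Zhou [13] recently determined the finite-sum complexity for curvature tolerance $\sqrt{L_2\varepsilon}$. Excluding weaker saddles with that result requires accuracy of order $q^2/L_2$, which again produces $N_0$. Without a gap assumption, cubic dependence on the inverse curvature tolerance is necessary for zero-respecting methods [14].

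*Strict saddle and Morse objectives.* Rates logarithmic in the final accuracy are known [15–17], and [18] studies exit times from nondegenerate saddles. The closest algorithmic work is [17]. It uses the two-sided gap inside balls of radius $O(q^2/LL_2)$, so its bounds are polynomial in $L_2$. Mei, Bai and Montanari [19, Lemma 7] showed that each component of the small-gradient set has at most one critical point. We use a quantitative form of that fact on the whole component.

*Contributions.*

- Theorem 1 replaces the guarantee of [1] by a last-iterate guarantee with probability $1-p$ and logarithmic dependence on $d$ and $L_2$.
- Theorem 2 lowers the cost of a saddle to $\widetilde O(\kappa^2)$ component gradients when $n\ge\kappa^2$.
- Theorem 3 gives lower bounds matching both results.

| Method | Gradient cost beyond $n+\sqrt nL\Delta/\varepsilon^2$ |
|---|---|
| SPIDER [9] | $\kappa^2N_0$ plus cross terms |
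| SNVRG with Neon2 [10] | $(n+n^{3/4}\sqrt\kappa)N_0$ |
| SSRGD [11] | $(n+\sqrt n\kappa)N_0$ |
| Theorem 1 | $\sqrt n\kappa N$ |
| Theorem 2 | $\kappa^2N$ |

*Table I. Cost of reaching an $\varepsilon$-stationary point with positive definite Hessian, for $N\ge1$, omitting logarithms. The first three methods do not need a two-sided gap.*

*Notation.* The letters $c$ and $C$ denote positive universal constants. Time intervals $[a,a')$ consist of integers. The notation $\widetilde O$ hides powers of the logarithm $\ell$ defined below.

## II. Algorithm and main results

**Algorithm 1 (SGLD-VR).** Choose a stepsize $\eta$, noise level $\sigma$, epoch length $m$, batch size $b$ and shift radius $s$. Put $\pi(t)=m\lfloor t/m\rfloor$ (Option S) or $\pi(t)=t-1$ (Option R). For $t=0,1,\dots$:

1. If $m$ divides $t$, set $v_t=\nabla f(x_t)$.
2. Otherwise draw $z_t$ uniformly from the ball of radius $s$ about $0$. Then draw a batch $S_t$ of $b$ independent uniform indices and set
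$$v_t=v_{\pi(t)}+\frac1b\sum_{i\in S_t}\big[\nabla f_i(x_t+z_t)-\nabla f_i(x_{\pi(t)}+z_t)\big].$$
3. Draw $\xi_t\sim\mathcal N(0,\mathrm{Id})$ and set $x_{t+1}=x_t-\eta(v_t+\sigma\xi_t)$.

Option S with $s=0$ is the algorithm of [1] with a constant stepsize.

### A. Convergence to a local minimizer

**Assumption 1 (Lipschitz gradient).** For all $x,y$, $\ \frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2$.

**Assumption 2 (Strict saddle).** If $\|\nabla f(x)\|\le\varepsilon$, every eigenvalue of $\nabla^2f(x)$ has absolute value at least $q$.

**Assumption 3 (Lipschitz Hessian).** $\nabla^2f$ is $L_2$-Lipschitz.

*Remark 1.* Smoothness is stated only for $f$ in [1], but the variance lemma used there needs component smoothness such as Assumption 1. Assumption 2 is the strict saddle assumption of [1], read with that paper's definition of a first-order stationary point. It is called *strongly Morse* in [19]. If the gap is assumed only at exact critical points and $\|\nabla f\|$ is bounded away from zero at infinity, compactness gives Assumption 2 with $q/2$ for all small $\varepsilon$.

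Fix an accuracy $\delta\le\varepsilon$, a failure probability $p$, and a power of two $m\le n$. For Option S put $\chi=m^2$ and $\bar\kappa=\kappa+m$. For Option R put $\chi=m$ and $\bar\kappa=\kappa+\min\{m,\kappa\ell\}$. Here $\ell$ is an integer with

$$P:=2^\ell\ \ge\ C+n+d+\kappa+\frac{L\Delta}{\varepsilon^2}+\frac{L_2\varepsilon}{L^2}+\frac\varepsilon\delta+\frac1p .$$

The parameters are

$$\eta=\frac1{2L},\qquad \sigma=\varepsilon P^{-15},\qquad s=\frac\varepsilon LP^{-6},\qquad b=\lceil C\chi\ell^3/p\rceil. \tag{3}$$

**Theorem 1.** *Under Assumptions 1–3 there is a time $T\le P^3$,*

$$T=O\Big(\frac{L\Delta}{\varepsilon^2}+\bar\kappa\,\ell\Big(N+\ln\frac2p\Big)+m\ell\Big),$$

*with the following property. With probability at least $1-p$ there is a local minimizer $x^\star$ such that, for every $t\in[T,P^3]$,*

$$\|\nabla f(x_t)\|\le\delta,\qquad \nabla^2f(x_t)\succeq q\,\mathrm{Id},\qquad \|x_t-x^\star\|\le\delta/q .$$

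*If every $\nabla^2f_i$ is $L_2$-Lipschitz, the same holds with $s=0$.*

If $\delta=\varepsilon$ and only $\varepsilon$ and $d$ vary, as in [1], then $T=O(\varepsilon^{-2}+\log^4d)$. For fixed $p$, Option R with $m\asymp\sqrt n$ uses

$$O(bT+n+nT/m)=\widetilde O\big(n+\sqrt n\,L\Delta/\varepsilon^2+\sqrt n\,\kappa(N+1)\big)$$

component gradients.

*Remark 2.* The schedule of [1] has to be changed. It uses stepsize $\eta_0t^{-\nu}$ and noise variance $\rho_0^2t^{-\nu}$ with $\nu\ge1$. Consider a one-dimensional ramp of slope $-2\varepsilon$ and length $\Delta/4\varepsilon$ that ends in a fixed well. In $T$ steps on the ramp, the drift is $O(\varepsilon\eta_0\log T)$ and the noise has variance $O(\rho_0^2\log T)$. By Kolmogorov's inequality, crossing with probability $1/2$ takes $\exp(\Omega(\varepsilon^{-2}))$ steps for bounded $\eta_0,\rho_0$.

### B. Restarts for many components

**Theorem 2.** *Let Assumptions 1–3 hold with $n\ge\kappa^2$, $q\le\Lambda$ and $\Delta\ge\varepsilon^2/q$. With probability at least $3/4$, the restarted scheme of Supplement C returns a point with $\|\nabla f\|\le\varepsilon$ and $\nabla^2f\succeq q\,\mathrm{Id}$, using*

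$$\widetilde O\big(n+\sqrt n\,L\Delta/\varepsilon^2+\kappa^2N\big)$$

*component gradients.*

### C. Lower bounds

Call $x$ a *solution* if $\|\nabla f(x)\|\le\varepsilon$ and $\lambda_{\min}(\nabla^2f(x))>-q$. The instances below satisfy (1) and Assumptions 1–3.

**Theorem 3.** *Let $q\le c\Lambda$ and $N\ge C$.*

*(a) In a dimension polynomial in $n,\kappa,N$, consider any randomized algorithm making at most $c\min\{n,\kappa^2\}N$ queries $(i,x)\mapsto(f_i(x),\nabla f_i(x))$. On some instance it outputs a solution with probability at most $1/4$.*

*(b) On some instance with $n=1$, Algorithm 1 with parameters (3) visits no solution in its first $c\kappa N\ell$ iterations, with probability at least $1-4P^{-3}$.*

In this regime, Theorem 1 with $m=1$ and fixed $p$ is sharp up to a constant. Under the hypotheses of Theorems 2 and 3, the optimal gradient complexity is $\widetilde\Theta(\kappa^2N)$ whenever $\kappa^2\le n\le\min\{\kappa^4\Lambda^2/L^2,\ \kappa^2N\}$.

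## III. Proof sketch

This section states the lemmas, and the supplement proves them. The idea is that a stretch of trajectory with little descent is almost motionless in its middle. Hessian regularity is needed for escape only at that very small scale, which is reached in logarithmically many windows.

Rescale $x$ and $f$ so that $L=\varepsilon=1$. Then $q=1/\kappa$. Put $r=1/\Lambda=\max\{1,L_2^{-1/2}\}$, so that $N=\Delta/r$.

### A. Geometry of the small-gradient set

A *cell* is a connected component of $\{\|\nabla f\|<1\}$. The Hessian is invertible on a cell, so its signature is constant there. A cell is a *well* if the Hessian is positive definite on it. A point is *low* if $\|\nabla f\|\le1/16$.

**Lemma 4.** *Let $U$ be a cell, $\|e\|\le1/16$ and $F=f+\langle e,\cdot\rangle$.*

*(a) $F$ has exactly one critical point $x_e$ in $U$. For $x\in U$,*
$$|F(x)-F(x_e)|\le\tfrac\kappa2\|\nabla F(x)\|^2,\qquad\|x-x_e\|\le\kappa\|\nabla F(x)\|.$$
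*If $U$ is a well, then $F\ge F(x_e)$ on $U$.*

*(b) Two points with $\|\nabla f\|\le1/2$ at distance at most $r/4$ lie in the same cell.*

*(c) If $U$ is a well, $x\in U$ is low and $\|y-x\|\le r/16$, then $F(y)\ge F(x_e)$.*

### B. Energy of the trajectory

Define

$$u_t=v_t+\sigma\xi_t,\quad e_t=v_t-\nabla f(x_t),\quad E(I)=\sum_{t\in I}\|u_t\|^2,\quad \phi=P^{-22},\quad\alpha=\frac1{512\ell}.$$

We call $E(I)$ the *energy* of $I$. All intervals lie in $[0,P^4)$. Let $\mathcal F_t$ be the history up to and including $v_t$. By Markov's inequality, the event $\mathcal G=\{\sum_{t<P^4}\|\sigma\xi_t\|^2\le\phi/4\}$ has probability at least $1-4P^{-3}$.

An interval $I=[a,a')$ is *admissible* if $m$ divides $a$, or if Option R is used and $I$ lies in one epoch. It is *reliable* if

$$\sum_{k=a}^t\|e_k-e_a\|^2\le\tfrac\alpha2E[a,t)+\tfrac\phi4\quad\text{for all }t\in I\text{ with }E[a,t)\le P^2 .$$

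**Lemma 5.** *Given $\mathcal F_a$, an admissible interval is unreliable with probability at most $p/(10^4\ell)$.*

The inherited error $e_a$ is treated as a linear tilt of the objective. A deliberate tilt is used in [12]. For $I=[a,a')$ put $F=f+\langle e_a,\cdot\rangle$ and $\omega_t=u_t-\nabla F(x_t)=e_t-e_a+\sigma\xi_t$. Since $x_{t+1}=x_t-u_t/2$, smoothness and Young's inequality give

$$F(x_{t+1})\le F(x_t)-\tfrac18\|u_t\|^2+\tfrac14\|\omega_t\|^2. \tag{4}$$

Call $I$ *regular* if every initial segment $I'$ satisfies

$$\sum_{t\in I'}\|\omega_t\|^2\le\alpha E(I')+\phi,\quad\text{and hence}\quad\sum_{t\in I'}\|\nabla F(x_t)\|^2\le3E(I')+2\phi. \tag{5}$$

On $\mathcal G$, a reliable interval with $E(I)\le P^2$ is regular.

**Lemma 6.** *Let $I=[a,a')$ be regular, with $\|e_a\|\le1/32$.*

*(a) Suppose $E(I)+\phi\le2^{-10}r$. If $a\le t<t'\le a'$ and no iterate strictly between $t$ and $t'$ is low, then $\|x_{t'}-x_t\|\le r/16$. All low iterates of $[a,a']$ lie in one cell.*

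*(b) Suppose $48\kappa\le W<|I|/2$ and $E(I)\le2^{-12}\min\{W,r\}$. Then*
$$E[a+W,a'-W)\le(12\kappa/W+2\alpha)E(I)+3\phi\le\tfrac12E(I)+3\phi .$$

*(c) Suppose $x_a$ is low, lies in a well $U$, and $\kappa\|v_a\|^2\le2^{-16}r$. Then $E(I)\le8\kappa\|v_a\|^2+4\phi$, and all low iterates of $[a,a']$ lie in $U$.*

### C. Escape from saddle points

Choose powers of two $J\in[32\ell,64\ell)$ and $K_0\in[48\kappa,96\kappa)$. Put $K=K_0$ if Option R is used and $m\ge8JK_0$. Otherwise put $K=\max\{K_0,m\}$. Let $M=8JK$. Then $K=O(\bar\kappa)$, $\alpha M\le K$ and $M\le P^2$.

Divide time into *blocks* of length $M$. Either Option R is used and $M$ divides $m$, or $m$ divides $K$. So every subinterval of a block that starts at a multiple of $K$ is admissible.

**Lemma 7.** *Let $\tau$ be a multiple of $K$. Let $\bar x$ be $\mathcal F_\tau$-measurable with $\lambda_{\min}(\nabla^2f(\bar x))\le-q$. Given $\mathcal F_\tau$, the probability that $\|x_t-\bar x\|\le P^{-10}$ for all $t\in[\tau,\tau+K\ell]$ is at most $2/3$.*

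The proof adapts the two-trajectory argument of Jin et al. [20]. The shifts $z_t$ remove any need for regular component Hessians.

For a block $I_0$, obtain $I_1$ by removing $M/4$ steps from each end. For $1\le j\le J$, obtain $I_{j+1}$ by removing $K$ steps from each end of $I_j$. The *core* is $I_{J+1}=[\tau,\tau+M/4)$. The block is *bad* if either of the following holds:

- some $I_j$ is unreliable;
- $\lambda_{\min}(\nabla^2f(x_\tau))\le-q$, and $\|x_t-x_\tau\|\le P^{-10}$ for all $t\in[\tau,\tau+M/4]$.

Put $c_0=2^{-16}$.

**Lemma 8.** *Given the history at its start, a block is bad with probability at most $1/50$. On $\mathcal G$, suppose a block is not bad, $E(I_0)\le c_0\min\{M,r\}$, and $\|e_t\|\le1/32$ at the left end of every $I_j$. Then $\|v_\tau\|^2\le16\phi$, and $x_\tau$ is low and lies in a well.*

Theorem 1 follows by counting blocks of large energy, applying Lemma 8 to one of the others, and then using Lemma 6(c) and (b).

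## IV. Conclusion

Under a two-sided spectral gap, SGLD-VR reaches and stays near a local minimizer at a cost logarithmic in $d$ and $L_2$. The gain over general-purpose methods occurs when $q\ll\sqrt{L_2\varepsilon}$. For $n<\kappa^2$ our gradient bounds leave a gap of $\kappa/\sqrt n$, and accelerated methods can be faster when $q$ is near or above $\sqrt{L_2\varepsilon}$. The noise level is inverse polynomial with an unoptimized exponent. We make no claim about the time needed to reach a global minimizer.

## Supplementary material

### A. Proofs of the lemmas

**Proof of Lemma 4.** (a) We use path lifting, as in Hadamard's inverse function theorem. For $x\in U$ put $G=\nabla F(x)$ and solve

$$y'(t)=-\nabla^2f(y(t))^{-1}G,\qquad y(0)=x .$$

Then $\nabla F(y(t))=(1-t)G$. So $\nabla f(y(t))$ stays on the segment from $\nabla f(x)$ to $-e$, a compact subset of the open unit ball. The speed is at most $\kappa\|G\|$. Hence the solution stays in a compact subset of $U$ and exists on $[0,1]$.

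The map $x\mapsto y(1)$ is continuous on the connected set $U$, and its values are isolated critical points of $F$. It is therefore constant. It fixes every critical point, so there is exactly one. The distance bound follows from the speed bound. The other claims follow from

$$F(x)-F(x_e)=\int_0^1(1-t)\,G^\top\nabla^2f(y(t))^{-1}G\,dt .$$

(b) If $r=1$, smoothness gives $\|\nabla f\|\le5/8$ on the segment joining the points. Otherwise $L_2=r^{-2}$, and on that segment $\nabla f$ differs from its linear interpolant by at most $L_2(r/4)^2/8<1/2$.

(c) Let $R=r/4$. On the ball $B(x,R)$ we have $\nabla^2f\succeq-\mathrm{Id}/r$. This follows from $L=1$ if $r=1$, and from $\nabla^2f(x)\succ0$ and $L_2=r^{-2}$ otherwise. Since $\|\nabla F(x)\|\le1/8$, we get $F\ge F(x)-R/4$ on the boundary sphere.

Suppose $F(y)<F(x_e)$, so that $F(y)<F(x)$. Minimize $F(z)+\frac13\|z-y\|$ over the closed ball. On the sphere $\|z-y\|\ge3R/4$, so this function is at least $F(x)$ there. A minimizer $z$ is therefore interior, and $\|\nabla F(z)\|\le1/3$. By (b), $z\in U$. Then $F(x_e)\le F(z)\le F(y)$, a contradiction. ∎

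**Proof of Lemma 5.** If $m\nmid k$, write $e_k=e_{\pi(k)}+\zeta_k+\beta_k$, where $\zeta_k$ is centered given everything drawn before $S_k$. By Assumption 1 its conditional second moment is at most $\|x_k-x_{\pi(k)}\|^2/b$. By Assumption 3 the bias caused by the shift satisfies $\|\beta_k\|\le L_2s\|x_k-x_{\pi(k)}\|$.

By admissibility, $e_k-e_a$ is a sum of such terms with indices after $a$ in the current epoch. By Cauchy–Schwarz, the squared bias parts for $k\le t$ add up to at most $(L_2sm)^2E[a,t)\le\alpha E[a,t)/8$.

Fix $V>0$. Let $Z_k^V$ be the centered part of $e_k-e_a$, with each $\zeta_j$ multiplied by the predictable indicator $\mathbf 1\{E[a,j)\le V\}$. Then

$$\mathbb E\Big[\sum_{k\in I}\|Z_k^V\|^2\,\Big|\,\mathcal F_a\Big]\le\frac{\chi V}{4b}.$$

For Option R, this holds because the $\zeta_j$ are orthogonal and each occurs in at most $m$ sums. For Option S, we have $\|x_k-x_{\pi(k)}\|^2\le\frac m4E[\pi(k),k)$, and each $\|u_j\|^2$ is counted at most $m$ times.

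Apply Markov's inequality at the levels $V=2^j\phi$, $0\le j\le24\ell$. Except with probability $4(24\ell+1)\chi/(\alpha b)\le p/(10^4\ell)$, we have $\sum_k\|Z_k^V\|^2\le\alpha V/16$ at every level.

If $E[a,t)\le P^2$, take the least level $V\ge E[a,t)$. Then $V\le2E[a,t)+\phi$, and all indicators up to time $t$ equal one. Combining the centered and bias parts by $\|y+z\|^2\le2\|y\|^2+2\|z\|^2$ gives reliability. ∎

**Proof of Lemma 6.** (a) If $x_k$ is not low, then $\|\nabla F(x_k)\|\ge1/32$. Hence $\|u_k\|\le16(\|u_k\|^2+\|\nabla F(x_k)\|^2)$. By (5),

$$\|x_{t'}-x_t\|\le\tfrac12\sqrt{E(I)}+8\big(4E(I)+2\phi\big)\le\tfrac r{64}+\tfrac r{32}.$$

Lemma 4(b) puts consecutive low iterates in the same cell.

(b) Let $t_1$ and $t_2$ minimize $\|\nabla F(x_t)\|$ over the first and last $W$ steps of $I$, respectively. By (5),

$$\|\nabla F(x_{t_1})\|^2+\|\nabla F(x_{t_2})\|^2\le\frac{3E(I)+2\phi}W\le2^{-10}.$$

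Both points are low, so by (a) they share a cell. Lemma 4(a) compares both values of $F$ with the same critical value. Summing (4) gives

$$\tfrac18E[t_1,t_2)\le\frac\kappa2\cdot\frac{3E(I)+2\phi}W+\tfrac14\big(\alpha E(I)+\phi\big),$$

which implies the claim.

(c) Put $E_t=E[a,t)$ and $E_*=8\kappa\|v_a\|^2+4\phi$. Since $\nabla F(x_a)=v_a$, (5) gives $E_{a+1}\le2\|v_a\|^2+2\alpha E_{a+1}+2\phi$. Thus $E_{a+1}\le E_*$.

Suppose $E_t\le E_*$ with $a<t<a'$. Smoothness gives $\|u_t\|\le\frac32\|u_{t-1}\|+\|\omega_{t-1}\|+\|\omega_t\|$. Therefore

$$E_{t+1}\le\tfrac{11}2E_t+4\alpha E_{t+1}+4\phi,\qquad\text{so}\qquad E_{t+1}+\phi\le6E_*+6\phi\le2^{-10}r .$$

By (a), $x_{t+1}$ is within $r/16$ of a low point of $U$. Lemma 4(c) gives $F(x_{t+1})\ge F(x_{e_a})$. Now (4) and Lemma 4(a) yield

$$\tfrac18E_{t+1}\le\tfrac\kappa2\|v_a\|^2+\tfrac14(\alpha E_{t+1}+\phi).$$

Hence $E_{t+1}\le E_*$. The statement about low iterates follows from (a). ∎

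**Proof of Lemma 7.** Condition on $\mathcal F_\tau$ and count time from $\tau$. Under Option S, $\tau$ starts an epoch, so no later step refers to a time before $\tau$.

Let $H=\nabla^2f(\bar x)$ have least eigenvalue $-\gamma$ with unit eigenvector $w$. Put $\theta=1+\gamma/2$, and let $k_*$ be the least integer with $\theta^{k_*}\ge P^8$. Then $\gamma k_*\le18\ell$, so $k_*\le K\ell\le P^2$. Put $\beta=1/(8k_*)$.

*Step 1: coupling.* Run two copies with the same batches. At each step use maximal couplings that attempt

$$\xi_t'=\xi_t-\beta w,\qquad z_t'=z_t+x_{\pi(t)}-x'_{\pi(t)} .$$

Omit the second when $s=0$. While both copies are in the ball $B(\bar x,P^{-10})$, the attempts fail with probabilities at most $\beta/2$ and $2dP^{-10}/s\le2P^{-3}$. Over $k_*$ steps these add up to at most $1/8$.

Let $\mathcal A_t$ be the event that both copies are in the ball up to time $t$ and all attempts preceding $S_t$ have succeeded. It suffices to prove $\Pr(\mathcal A_{k_*})\le1/16$. Indeed, both copies then stay with probability at most $3/16$, so each stays with probability at most $19/32$.

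*Step 2: the difference process.* Define

$$y_t=\frac{2(x_t'-x_t)}{\sigma\beta},\qquad g_t=\frac{2(v_t'-v_t)}{\sigma\beta}-Hy_t,\qquad A=\mathrm{Id}-H/2 .$$

Then $y_0=g_0=0$, and $y_{t+1}=Ay_t+w-g_t/2$ on $\mathcal A_{t+1}$. While the coupling holds,

$$y_t=\frac{2(\theta^t-1)}\gamma w-\frac12\sum_{k<t}A^{t-1-k}g_k, \tag{6}$$

$$y_{t+1}-y_t=\theta^tw-\frac{g_t}2+\frac14\sum_{k<t}HA^{t-1-k}g_k. \tag{7}$$

Diagonalizing $H$ gives $\|A\|=\theta$ and $\|\frac12HA^j\|\le\frac1{j+1}+\frac\gamma2\theta^j$.

Within distance $P^{-10}+s$ of $\bar x$, we have $\|\nabla^2f-H\|\le2P^{-5}$. So at a full-gradient step, $\|g_t\|\le2P^{-5}\|y_t\|$ on $\mathcal A_t$. At other steps, on $\mathcal A_t$,

$$g_t=g_{\pi(t)}+\zeta_t+\varrho_t,\qquad\|\varrho_t\|\le2P^{-5}(\|y_t\|+\|y_{\pi(t)}\|), \tag{8}$$

where $\zeta_t$ is conditionally centered with second moment at most $\|y_t-y_{\pi(t)}\|^2/b$.

To verify (8) when $s>0$, note that the gradients at $x_{\pi(t)}+z_t=x'_{\pi(t)}+z'_t$ cancel. The two remaining arguments differ by $\frac{\sigma\beta}2(y_t-y_{\pi(t)})$. Assumption 1 bounds the centered part, and Assumption 3 controls the mean. When $s=0$, linearize each $\nabla f_i$ at $\bar x$ and use $\frac1n\sum_i\|\nabla^2f_i(\bar x)y\|^2\le\|y\|^2$.

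*Step 3: second moments.* Write $|X|_t=(\mathbb E\|X\|^2\mathbf 1_{\mathcal A_t})^{1/2}$, which is nonincreasing in $t$. We claim that for $t<k_*$,

$$|g_t|_t\le\frac{\theta^t}{72\ell},\qquad|y_{t+1}-y_t|_{t+1}\le2\theta^t .$$

Assume this at earlier times, so that $|y_k|_t\le2k_*\theta^t$ for $k\le t$. Unroll (8). The terms $\zeta_k\mathbf 1_{\mathcal A_k}$ are orthogonal. Option R has at most $m$ of them, each spanning one step. Option S has one, spanning at most $m$ steps. Hence

$$|g_t|_t\le\big(2\sqrt{\chi/b}+8k_*^2P^{-5}\big)\theta^t\le\frac{\theta^t}{72\ell}.$$

Then (7) closes the induction:

$$|y_{t+1}-y_t|_{t+1}\le\theta^t\Big(1+\frac{2+\ln k_*+\gamma k_*/2}{144\ell}\Big)\le2\theta^t .$$

*Step 4: conclusion.* At $t=k_*$ the first term of (6) has norm at least $\theta^{k_*}/\gamma$. On $\mathcal A_{k_*}$ we have $\|y_{k_*}\|\le32k_*P^5\le\theta^{k_*}/(2\gamma)$. So the second term has norm at least $\theta^{k_*}/(2\gamma)$ on that event. By Step 3, its seminorm $|\cdot|_{k_*}$ is at most $k_*\theta^{k_*}/(144\ell)$. Thus $\Pr(\mathcal A_{k_*})^{1/2}\le\gamma k_*/(72\ell)\le1/4$. ∎

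**Proof of Lemma 8.** By Lemma 5, one of the $J+2\le66\ell$ intervals is unreliable with probability at most $p/100$. The core has length at least $64K\ell$. Applying Lemma 7 repeatedly with $\bar x=x_\tau$ bounds the second kind of failure by $(2/3)^{64}$.

For the second statement, all the $I_j$ are regular. Lemma 6(b) with $W=M/4$ gives

$$E(I_1)\le c_0(48\kappa+2\alpha M)+3\phi\le4c_0K .$$

Also $E(I_1)\le c_0r$. So Lemma 6(b) applies $J$ more times with $W=K$, and

$$E(I_{J+1})\le2^{-J}K+6\phi\le7\phi .$$

Consequently $\|v_\tau\|\le\|u_\tau\|+\|\sigma\xi_\tau\|\le4\sqrt\phi$, and $x_\tau$ is low. Throughout the core, $\|x_t-x_\tau\|\le\sqrt{M\phi}\le P^{-10}$. Since the block is not bad, $\lambda_{\min}(\nabla^2f(x_\tau))>-q$. By Assumption 2, $x_\tau$ lies in a well. ∎

### B. Proof of Theorem 1

*Step 1: total energy.* Assume $\mathcal G$ and the reliability of $[0,P^4)$. If $E[0,t)\le P^2$, summing (4) with $F=f$ gives

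$$\tfrac18E[0,t+1)\le\Delta+\tfrac14\big(\alpha E[0,t+1)+\phi\big).$$

By induction, $E[0,P^4)\le16\Delta+4\phi\le P^2$. Every reliable interval is therefore regular, and (5) gives

$$\sum_{t<P^4}\big(\|u_t\|^2+\|\nabla f(x_t)\|^2\big)\le64\Delta+18\phi. \tag{9}$$

*Step 2: entering a well.* Put $\mu=\min\{1,r/M\}$. Call a block *calm* if it contributes at most $c_0\mu M$ to (9). At most $2^{22}\Delta(1/M+1/r)+1$ blocks are not calm. Let

$$B=\big\lceil2^{23}\Delta(1/M+1/r)+4+3\ln(4/p)\big\rceil .$$

By Lemma 8 and the Azuma–Hoeffding inequality, at least half of the first $B$ blocks are not bad, except with probability $e^{-B/3}\le p/4$. One of these blocks is calm.

In that block, let $e$ be the error at the left end of $I_j$, and let $F$ be the corresponding tilt. Since $e=\nabla F(x_t)-\nabla f(x_t)$ for all $t$, (5) gives

$$\tfrac M4\|e\|^2\le6c_0\mu M+4\phi,\qquad\text{so}\qquad\|e\|\le5\sqrt{c_0\mu}\le\tfrac1{32}.$$

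Lemma 8 applies. Let $\tau$ be the first core start at which $x_\tau$ is low and in a well $U$, with $\|v_\tau\|^2\le16\phi$ and $\|e_\tau\|\le5\sqrt{c_0\mu}$. This is a stopping time, and we have shown that $\tau\le BM$.

*Step 3: staying in the well.* Let $a$ be the first multiple of $m$ with $a\ge\tau$. Put $W=\max\{K,m\}$ and $I_j'=[a+jW,P^4-jW)$ for $0\le j\le J$. These intervals and $[\tau,a)$ are admissible. Given $\mathcal F_\tau$, all of them are reliable except with probability $p/100$.

Lemma 6(c) gives $E[\tau,a)\le132\kappa\phi$, so $\|x_a-x_\tau\|\le6P^{-10}$. Since $\mu\ge P^{-2}$,

$$\|v_a\|=\|\nabla f(x_a)\|\le6\sqrt{c_0\mu},$$

and $x_a$ is a low point of $U$. Because $\kappa\mu\le\min\{K,r\}/48$, Lemma 6(c) applies to $I_0'$. All its low iterates lie in $U$, and

$$E(I_0')\le6c_0\min\{K,r\}+4\phi\le2^{-12}\min\{W,r\}.$$

*Step 4: convergence.* Applying Lemma 6(b) $J$ times gives $E(I_J')\le7\phi$. The tilt on $I_J'$ is zero, so (5) gives $\|\nabla f(x_t)\|^2\le23\phi\le\delta^2$ on $I'_J$. These iterates are low and hence lie in $U$. Lemma 4(a) supplies $x^\star$ and the distance bound.

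Take $T=BM+m+JW$. It has the stated order, it is at most $P^3$, and $[T,P^3]\subseteq I_J'$. The total failure probability is at most $4P^{-3}+p/100+p/4+p/100\le p$. ∎

### C. Proof of Theorem 2

The scheme combines proximal anchors, as in [15], with gradient tracking along the anchors, as in [9, 13]. Rescale so that $L=1/2$ and $\varepsilon=2$. In this subsection $\kappa$ denotes $2/q$, four times its earlier value.

*Step 1: the anchored objective.* Let $\bar x$ be an anchor, with a vector $g$ satisfying $\|g-\nabla f(\bar x)\|\le0.01$. Define

$$h(x)=f(x)+\langle g-\nabla f(\bar x),x-\bar x\rangle+\psi(x-\bar x),\qquad\psi(y)=\tfrac12\big(\sqrt{\kappa^2+\|y\|^2}-\kappa\big).$$

We have $\|\nabla\psi\|\le1/2$ and $0\preceq\nabla^2\psi\preceq\mathrm{Id}/(2\kappa)$. The Hessian of $\psi$ is $O(\kappa^{-2})$-Lipschitz, and $\kappa^{-2}=O(L_2)$ because $q\le\Lambda$. So the components $h_i=f_i+h-f$ satisfy Assumptions 1–3 with smoothness $1$, threshold $1$, gap $1/\kappa$ and Hessian constant $O(L_2)$. Every point in a well of $h$ satisfies the conclusion of the theorem. Define $P,r,J$, $K=K_0$ and $M$ from these constants, with $p=1/2$.

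*Step 2: one run.* Run Option R on $h$ from $x_0=\bar x$ and $v_0=g=\nabla h(\bar x)$, with no further full gradients. The unknown linear term cancels in all gradient differences. Use (3) with $\chi=M$, and run

$$B=\big\lceil100\kappa/(c_0\min\{M,r\})\big\rceil$$

blocks. Lemmas 5, 7 and 8 remain valid on intervals inside a block, with $m=M$. Their proofs use the epoch length only to bound the number of increments being summed.

Let $t_*$ be the first time at which $E[0,t)\ge\kappa$ or $\|x_t-\bar x\|\ge\kappa$. If $t_*\le BM$, output $\hat x=x_{t_*}$, shortening the last step if necessary so that the energy equals $\kappa$. Then $\|\hat x-\bar x\|\le2\kappa$. If the run never stops, output the core start of a uniformly random block.

Call the run *descending* if it stops and $f(\hat x)\le f(\bar x)-0.07\kappa$. We claim that, with probability at least $0.95$, the run is descending or outputs a point in a well of $h$.

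For times before $t_*$ and up to $BM$, consider the processes $e_t$ and

$$Z_t=\sum_{0<k\le t}\langle e_k-e_{k-1},x_k-\bar x\rangle .$$

Their martingale parts have total variances at most $\kappa/b$ and $\kappa^3/b$. Since $BM\le P^3$, their bias parts are at most $L_2s\sqrt{BM\kappa}\le P^{-3}$ and $\kappa P^{-3}$. By Doob's inequality, with probability at least $0.98$, the event $\mathcal G$ holds and at all these times $\|e_t\|\le0.01$ and $|Z_t|\le0.01\kappa$.

Suppose the run stops. Apply (4) at step $t$ with tilt $e_t$, so that $\omega_t=\sigma\xi_t$. The inequality remains valid for a shortened step. Summation gives

$$h(\hat x)+\langle e_{t_*-1},\hat x-\bar x\rangle\le h(\bar x)-\tfrac18E[0,t_*)+\phi+Z_{t_*-1}.$$

Therefore

$$f(\hat x)-f(\bar x)\le-\tfrac18E[0,t_*)-\psi(\hat x-\bar x)+0.05\kappa+\phi\le-0.07\kappa,$$

because either the energy equals $\kappa$ or $\psi(\hat x-\bar x)\ge\kappa/5$.

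If the run does not stop, at most $B/100$ blocks have energy above $c_0\min\{M,r\}$. A random block of the unstopped process is bad with probability at most $0.02$. Lemma 8 now proves the claim.

*Step 3: restarts.* The first anchor is the initial point. At each anchor make $C\ell$ independent runs. For each run that stops, estimate $f(\hat x)-f(\bar x)$ within $0.03\kappa$. If some estimate is at most $-0.04\kappa$, make that output the next anchor. Otherwise make one fresh run and return its output.

When the estimates are accurate, every descending run qualifies, and every move decreases $f$ by at least $0.01\kappa$. So there are $O(\Delta/\kappa)$ anchors. At an anchor where a run is descending with probability at least $0.1$, all $C\ell$ runs miss with probability at most $P^{-3}$. Outside these events, the final run succeeds with probability at least $0.85$.

*Step 4: the estimates.* Let $b'=\lceil C\sqrt n\kappa\ell\rceil$. Compute $g$ exactly at the first anchor and after every $\lceil\sqrt n/\kappa\rceil$ moves. At other moves add to $g$ the mean of $b'$ fresh samples of $\nabla f_i(\hat x)-\nabla f_i(\bar x)$.

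With $y=\hat x-\bar x$, estimate $f(\hat x)-f(\bar x)$ by $\langle g,y\rangle$ plus the mean of $b'$ fresh samples of $\langle\nabla f_i(\bar x+\vartheta y)-\nabla f_i(\bar x),y\rangle$. Here $\vartheta$ is uniform on $[0,1]$.

We use the Bernstein inequality of [21]. A Hilbert-space martingale started at zero, with increments bounded by $a$ and total conditional variance at most $V$, has norm $O(\sqrt{Vx}+ax)$ except with probability $2e^{-x}$.

Each $\nabla f_i$ is $\sqrt n/2$-Lipschitz, $\|y\|\le2\kappa$, and $\kappa\le4\sqrt n$. Hence $a,V=O(\sqrt n\kappa/b')$, both for the error of $g$ and for the sampling error of the value estimate divided by $\kappa$. For large $C$, each is at most $0.01$ except with probability $P^{-3}$. This gives the accuracies required above. A union bound leaves success probability at least $3/4$.

Since $r=O(\kappa)$, one run costs $O(bBM)=\widetilde O(\kappa^3/r)$. The total cost is

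$$\widetilde O\Big(n+\frac\Delta\kappa\Big(\sqrt n\kappa+\frac{\kappa^3}r\Big)\Big)=\widetilde O\big(n+\sqrt n\Delta+\kappa^2N\big).\qquad∎$$

### D. Proof of Theorem 3

Chains of saddles go back to [22]. Random rotations are used in [23], and random assignment of links to components in [13]. The additional task here is to enforce Assumption 2 everywhere.

*Step 1: one-dimensional pieces.* Fix even smooth functions $\psi_0,\psi_1$ such that:

- both vanish on $[0,1]$, and $\psi_0''\ge0\ge\psi_1''$ on $[0,2]$;
- $\psi_1'=-1$ on $[2,Y]$ and $\psi_1'=1$ on $[Y+1,\infty)$;
- $\psi_0=\psi_1$ on $[3,\infty)$;
- neither has a degenerate critical point in $[2,\infty)$.

For example, $\psi_0$ can rise to one nondegenerate maximum in $(2,3)$ and then join $\psi_1$. Let $D$ be even and smooth, supported in $[-3,3]$, with $D(y)=y^2$ on $[-2,2]$. Let the *gate* $\Theta:\mathbb R\to[0,1]$ be even and smooth, equal to $0$ on $[0,3]$ and to $1$ on $[Y,\infty)$.

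Choose the pieces on $[0,3]$ first. Then take $Y$ large enough that

$$\sup|\Theta'|\cdot\sup(|\psi_1-\psi_0|+|D|)\le1/2 .$$

Fix $c_*\in(0,1/8)$ with $|\psi_j'|+|\psi_j''|\ge3c_*$ on $[2,\infty)$ for $j=0,1$.

*Step 2: the instance.* Let $C_1$ be a large universal constant. Rescale so that $\varepsilon=c_*$ and $\Lambda=2C_1$. Then $L,L_2\ge2C_1$ and $\Delta\asymp N$, and the hypothesis makes $q$ as small as needed. Put

$$k=\lfloor\Delta/C_1\rfloor,\qquad\bar n=\min\{n,\lfloor\kappa^2/(4C_1^2)\rfloor\}.$$

Split the components into $\bar n$ groups of nearly equal size. Give each link $j\le k$ an independent uniform owner group $O_j$, and put $w_{ij}=\frac n{|O_j|}\mathbf 1\{i\in O_j\}$. Draw uniformly random orthonormal vectors $a_1,\dots,a_k$, and write $y_j=\langle a_j,x\rangle$. With $\Theta(y_0):=1$, define

$$G_i(x)=\sum_{j=1}^k\Big[\psi_0(y_j)+\Theta(y_{j-1})\big(\psi_1-\psi_0-qw_{ij}D\big)(y_j)\Big],$$

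$$f_i(x)=\tfrac q2\|x\|^2+\Xi(\|x\|/R)\,G_i(x).$$

Here $\Xi$ is a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and $R=C\sqrt k(n+\kappa)$. The average $f$ is obtained by replacing $w_{ij}$ with $1$.

We have $f(0)=0$ and $f\ge-C_1k\ge-\Delta$. Each summand involves two consecutive coordinates, and $\frac1n\sum_iw_{ij}^2\le2\bar n$. Also $G_i(0)=0$ and $\|\nabla G_i\|=O(n\sqrt k)$, so derivatives of the cutoff contribute $O(1)$ to the bounds that follow. Hence $\nabla^2f$ is $C_1$-Lipschitz, and Assumption 1 holds with constant $C_1(1+q\sqrt{\bar n})\le L$.

*Step 3: the spectral gap.* If $\|x\|\ge R$, then $\|\nabla f\|\ge qR-O(\sqrt k)>\varepsilon$. If $\|x\|<R$ and $3\le|y_j|\le Y$ for some $j$, then $|\partial f/\partial y_j|\ge1-qY-1/2>\varepsilon$.

So near any $\varepsilon$-stationary point all gates are constant, with values in $\{0,1\}$. There $f$ is $\frac q2\|x_\perp\|^2$, where $x_\perp$ is the part of $x$ orthogonal to all $a_j$, plus one term for each $y_j$. That term is

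$$W_0(y)=\tfrac q2y^2+\psi_0(y)\quad\text{or}\quad W_1(y)=\tfrac q2y^2+\psi_1(y)-qD(y),$$

according to the value of $\Theta(y_{j-1})$. On $[-2,2]$ we have $W_0''\ge q$ and $W_1''\le-q$. Elsewhere $|W'|+|W''|\ge2c_*$ for both functions, so $|W'|\le\varepsilon$ forces $|W''|\ge c_*\ge q$. This proves Assumption 2.

At a solution, $\Theta(y_{j-1})=1$ forces $|y_j|>Y$: curvature excludes $|y_j|\le2$, and the slope excludes $2\le|y_j|\le Y$. By induction, every solution has $\|x\|<R$ and $|y_k|>Y$.

*Step 4: part (a).* Consider an auxiliary oracle that reveals the $a_j$ in order. It reveals the next vector when the queried index belongs to that link's owner group. It then answers using only the revealed summands.

Given the transcript, each unrevealed $a_j$ is uniform on the unit sphere orthogonal to the revealed vectors. For $\|x\|\le2R$, Chebyshev's inequality gives $\Pr(|y_j|\ge1)\le4R^2/(d-k)$. Allow $\bar nk/8$ queries, and take $d$ to be a sufficiently large polynomial. With probability at least $7/8$, every query or output of norm at most $2R$ has $|y_j|<1$ for all links unrevealed before it.

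On this event the two oracles agree. Indeed, near a query of norm at most $2R$, the $\psi$ terms of every unrevealed link vanish. Its remaining term has either a zero gate or $w_{ij}=0$. Beyond radius $2R$ the cutoff removes all summands.

The owner of the next link is independent of everything that occurred before that link became next. So the link is revealed within $\bar n/2$ queries with conditional probability at most $1/2$. Revealing all links within the budget requires this to happen for at least $3k/4$ of them. By Azuma–Hoeffding, that has probability at most $e^{-k/8}\le1/8$.

By Step 3, the success probability averaged over instances is at most $1/4$. Since $\bar nk\asymp\min\{n,\kappa^2\}N$, part (a) follows.

*Step 5: part (b).* Take $n=m=1$, $d=k$ and $x_0=0$, and omit the cutoff. The verifications above are unaffected. Let $t_j$ be the first time at which $|y_j|\ge1$, with $t_0=0$. Before $t_j$,

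$$\partial f/\partial y_j=q\big(1-2\Theta(y_{j-1})\big)y_j .$$

So the drift does not expand $y_j$ before $t_{j-1}$, and afterwards expands it by a factor of at most $1+1/(2\kappa)$ per step. On $\mathcal G$, Cauchy–Schwarz bounds the total injected noise up to time $P^4$ by $P^{-9}$. Thus, for $t\le\min\{t_j,P^4\}$,

$$|y_j(t)|\le P^{-9}\exp\big((t-t_{j-1})_+/(2\kappa)\big).$$

If $t_j\le P^4$, this forces $t_j-t_{j-1}\ge\kappa\ell$. Hence $t_k\ge\min\{P^4,k\kappa\ell\}\ge c\kappa N\ell$, and no solution is visited before $t_k$. ∎
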